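\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Estimation from one pair of paths of a fractional SDE]{Minimax Drift Estimation from One Pair of Paths of a Fractional SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two solutions of a scalar stochastic differential equation, driven by the same additive fractional noise, are observed on a fixed time interval. For every Hurst index $H$ and without ergodicity, we prove that recovering the drift up to a constant from this single pair is a well-posed problem: the occupation measure of the pair is singular, but it almost surely satisfies a local Poincar\'e inequality. For $n$ equidistant observations and $\beta$-H\"older drifts with $\beta>(1+H)/(2H)$, we show that the minimax rate is $n^{-(2H+1)\beta/(2\beta+1)}$, which is faster than $n^{-1/2}$. It is attained by a convex least squares estimator which requires neither $H$ nor the noise level. The minimax rate is also found when the noise is only approximately replicated.
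\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X$ and $Y$ be the solutions on $[0,T]$ of
\begin{equation}\label{main}
\begin{aligned}
X(t)&=x_0+\int_0^tb(X(s))ds+\sigma B(t),\\
Y(t)&=x_0+\varepsilon+\int_0^tb(Y(s))ds+\sigma B(t).
\end{aligned}
\end{equation}
The numbers $T,\sigma,\varepsilon>0$ are fixed, the unknown drift $b:\R\to\R$ is Lipschitz continuous, and both equations involve the same fractional Brownian motion $B$, of Hurst index $H\in]0,1[$.

The laws of $X$ under two such drifts are equivalent, so $b$ cannot be recovered from $X$ alone on a bounded interval. In parametric models, estimators which converge as $T\to\infty$ are studied by Kleptsyna and Le Breton \cite{KB}, Hu, Nualart and Zhou \cite{HNZ}, and Panloup, Tindel and Varvenne \cite{PTV}. See \cite{ABP} for a recent survey.

In the nonparametric setting, long-time kernel estimators are due to Saussereau \cite{S} and to Comte and Marie \cite{CM19}. The latter authors proposed to observe the pair (\ref{main}), having in mind a pharmacokinetic protocol repeated on one patient with two doses. The second path serves there to approximate a Skorokhod integral. For $H>1/2$ and a dissipative drift, and under an assumption on the denominator of their estimator, they obtain every rate $T^{-\gamma}$ with $\gamma<(1-H)/3$. They leave aside the case of discrete observations. In \cite{CM21}, they estimate $b$ from independent copies of the pair, and they also use the derivative of the flow to estimate $b'$. Marie \cite{M1,M2} works with many copies and dispenses with the second path. In all these works, the horizon or the number of copies tends to infinity.

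The purpose of this paper is to determine how much information one pair contains when $T$ is fixed. The difference $D:=Y-X$ is continuously differentiable, and
\begin{equation}\label{additive}
\dot D(t)=b(Y(t))-b(X(t)).
\end{equation}
This is an additive regression model with a design carried by a curve. On a strictly monotone curve, every function of one coordinate is also a function of the other, and the two terms cannot be separated. Our first main result (Theorem \ref{stability}) is that the noise removes this degeneracy, with no loss of derivatives. Almost surely, for all Borel functions $f$ and $g$,
\[
\inf_{c\in\R}\int_I(f(x)-c)^2dx\le C\int_0^T(f(X(t))-g(Y(t)))^2dt.
\]
Here $I$ is any compact interval where $X$ accumulates local time while $\dot D\ne0$, and $C$ depends only on $I$ and on the two paths.

Our second main result (Theorems \ref{upper} and \ref{lower}) concerns discrete data and imperfect replication. Let $W$ be a Brownian motion independent of $B$ and, for $\eta\ge0$, let
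\[
Y_\eta(t)=x_0+\varepsilon+\int_0^tb(Y_\eta(s))ds+\sigma B(t)+\eta W(t).
\]
Suppose that $(X,Y_\eta)$ is observed at times $iT/n$, that $\eta$ is zero or polynomially small in $n$, and that $b$ is $\beta$-H\"older with $\beta>(1+H)/(2H)$. Then the minimax rate for $b$ in $L^2(I)$, modulo constants, is
\[
(n^{-2H-1}+\eta^2)^{\beta/(2\beta+1)}.
\]
The estimator involves no stochastic integral and does not use $H$, $\sigma$ or $\eta$. Lower smoothness, measurement errors and the regime $\varepsilon\to0$ are not treated.

The proofs draw on several earlier ideas. Compactness of conditional expectation operators is the classical route to stability in additive models (Breiman and Friedman \cite{BF}). It is usually deduced from a joint density, which does not exist here. We obtain it from an averaging effect, in the spirit of Catellier and Gubinelli \cite{CG} and of the Fourier decay on the Brownian graph proved by Fraser and Sahlsten \cite{FS}. To control an operator norm, we combine a block decomposition, as in stochastic sewing \cite{Le}, with Tropp's matrix martingale inequality \cite{Tr}. The scale $n^{-H-1/2}$ is the optimal approximation error found by Neuenkirch \cite{Ne}, and fast parametric rates are known for the smooth component of a degenerate diffusion \cite{GY}. Our lower bound represents a score by a divergence, following Gobet \cite{Go} and Gloter and Gobet \cite{GG}.

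Section 2 presents the probabilistic tools, including the compactness result. The statistical results are stated in Section 3, and Section 4 contains the longer proofs.

\medskip\noindent\textbf{Notations:}
\begin{enumerate}
\item $\mathcal B_L$ is the set of $L$-Lipschitz functions $b$ with $|b(0)|\le L$. It is compact for locally uniform convergence.
\item $\|.\|_p$ and $\langle.,.\rangle$ refer to Lebesgue's measure on $\R$ or $[0,T]$, and $\|.\|$ applied to an operator is the operator norm. Intervals have positive length, and $|f|_I:=\inf_{c\in\R}\|f-c\|_{L^2(I)}$.
\item $\varphi$ is the standard normal density.
\item The constants $C,c>0$ may change from line to line. Unless stated otherwise, they are deterministic and depend neither on $b\in\mathcal B_L$ nor on the asymptotic parameters.
\end{enumerate}

\section{Local times and a smoothing property of the pair of solutions}
The first two subsections gather standard facts. The third states the estimate on which the paper rests.

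\subsection{Changes of probability}
We take $(X,W)$ as the canonical process and denote its law by $\mathbb P_b$. The difference $D_\eta:=Y_\eta-X$ is the unique solution of
\begin{equation}\label{Deq}
D_\eta(t)=\varepsilon+\int_0^t\big(b(X(s)+D_\eta(s))-b(X(s))\big)ds+\eta W(t).
\end{equation}
Given $b$, this defines $D_\eta$, $Y_\eta$, $D=D_0$ and $Y=Y_0$ as functionals of $(X,W)$, under any probability. For $b\in\mathcal B_L$, Gronwall's lemma gives
\begin{equation}\label{gronwall}
\varepsilon e^{-LT}\le D\le\varepsilon e^{LT},\qquad|\dot D|\le C,\qquad\|D_\eta-D\|_\infty\le\eta e^{LT}\|W\|_\infty.
\end{equation}
Conversely, $X$ is a functional of $Y$ because $\dot D=b(Y)-b(Y-D)$, and the two processes generate the same filtration. Let $\Q$ (resp.\ $\Q_b'$) be the probability under which $(X-x_0)/\sigma$ (resp.\ $(Y-x_0-\varepsilon)/\sigma$) is a fractional Brownian motion independent of the Brownian motion $W$.

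\begin{lemma}\label{contiguity}
Consider drifts $b_n\in\mathcal B_L$ and events $A_n$. If one of the sequences $\mathbb P_{b_n}(A_n)$, $\Q(A_n)$ and $\Q'_{b_n}(A_n)$ tends to $0$, then so do the other two.
\end{lemma}
\begin{proof}
Let $K_H$ be the Volterra operator of $B$. The formulas for its inverse in Nualart and Ouknine \cite{NO} show that $u:=\sigma^{-1}K_H^{-1}(\int_0^.b(X(s))ds)$ is adapted and that $\|u\|_2\le C\|b(X)\|_{C^\alpha}$ for $(H-1/2)_+<\alpha<H$. So $\E\|u\|_2^2\le C$ under both $\Q$ and $\mathbb P_b$. By Girsanov's theorem \cite[Theorem 7.7]{LS}, these probabilities are equivalent and both Kullback--Leibler divergences are bounded by $C$. It remains to use $P(A)\log(1/P'(A))\le\mathrm{KL}(P,P')+\log2$. The same argument applies to $Y$.
\end{proof}

A random variable is called \emph{tight} if it is bounded in probability, uniformly in $b\in\mathcal B_L$. By Lemma \ref{contiguity}, this notion and that of a null set are the same for the three probabilities.

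\subsection{Local times}
For $Z\in\{X,Y\}$ and an interval $J\subset[0,T]$, let $\ell_Z(J,.)$ be the density of the occupation measure of $Z$ on $J$.

\begin{proposition}\label{loctime}
The map $(t,x)\mapsto\ell_Z([0,t],x)$ has a continuous version. There exists $\gamma\in]0,1[$ with $H(1+\gamma)<1$ such that, for every small $\kappa>0$ and some tight $\Xi$,
\begin{gather*}
\|Z\|_{C^{H-\kappa}}\le\Xi,\qquad\ell_Z(J,x)\le\Xi|J|^{1-H-\kappa},\\
|\ell_Z(J,x)-\ell_Z(J,y)|\le\Xi|x-y|^\gamma|J|^{1-H-H\gamma-\kappa}
\end{gather*}
for all $J,x,y$. When $Z$ is a fractional Brownian motion, $\Xi$ has moments of all orders.
\end{proposition}
For the fractional Brownian motion, this follows from the moment bounds of Xiao \cite[Section 2]{Xi} and Kolmogorov's criterion. Lemma \ref{contiguity} transfers it to $X$ and $Y$.

The points about which (\ref{additive}) is informative are described by the continuous function
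\[
\Lambda(x):=\int_0^T|\dot D(t)|\,\ell_X(dt,x).
\]
By the occupation formula, $\Lambda(X(t))>0$ for almost every $t$ such that $\dot D(t)\ne0$. If $b$ is injective, then $\dot D$ never vanishes, and $\Lambda(x)>0$ if and only if $\ell_X([0,T],x)>0$.

\subsection{The transfer operator}
For an interval $J\subset[0,T]$, define $\K_J$ by
\[
\langle f,\K_Jg\rangle:=\int_Jf(X(t))g(Y(t))\dot D(t)dt.
\]
Since local times are bounded, $\K_J$ is bounded on $L^2(\R)$ and on $L^\infty(\R)$. For $N\in\{1,2,4,\dots\}$, the intervals $[k/N,(k+1)/N[$, $k\in\mathbb Z$, are called cells. Let $\mathcal S_N\subset L^2(\R)$ be the space of functions which are constant on each cell, and let $P_N$ be the orthogonal projection onto $\mathcal S_N$.

\begin{proposition}\label{smoothing}
Set $\theta:=\min(H,1-H)/4$, and let $J\subset]0,T]$ be a deterministic compact interval.
\begin{enumerate}
\item There is a tight $N_0$ such that $\|\K_J-P_N\K_JP_N\|\le CN^{-\theta/2}$ for every dyadic $N\ge N_0$. In particular, $\K_J$ is almost surely compact on $L^2(\R)$.
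\item Let $0\le s<\min J$, and let $g$ be a uniformly bounded random function, measurable for $\sigma(X(u),u\le s)\otimes\mathcal B(\R)$. Then $\K_Jg$ almost surely has a continuous representative.
\end{enumerate}
\end{proposition}
Formally, $\K_Jg(x)$ integrates $g$ over the image by $Y$ of a level set of $X$. This image has dimension at most $1-H$, so $\K_J$ has no kernel with respect to Lebesgue's measure.

\section{Recovery of the drift function and minimax rate}
This section treats continuous observations first, and then discrete ones.

\subsection{Why one pair of paths is enough}
Identifiability alone is elementary.

\begin{proposition}\label{exact}
Assume that $b\in\mathcal B_L$ is continuously differentiable. Almost surely, for every $t$ such that $\dot D(t)\ne0$,
\begin{equation}\label{formula}
b'(X(t))=\lim\frac{\dot D(u)-\dot D(s)}{D(u)-D(s)},
\end{equation}
where $s<u$ tend to $t$ under the constraint $Y(s)=Y(u)$. If $b$ is injective, then $b^\circ:=b-b(x_0)$ is thereby known on $X([0,T])$, and the estimator
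\[
\widetilde b_T(x):=b^\circ(x)+\frac1T\Big(X(T)-x_0-\int_0^Tb^\circ(X(s))ds\Big)
\]
satisfies $\widetilde b_T(x)-b(x)=\sigma B(T)/T$ for every $x\in X([0,T])$.
\end{proposition}
\begin{proof}
By Lemma \ref{contiguity}, $Y$ is nowhere monotone, so such pairs $(s,u)$ exist in every neighborhood of $t$. Near $t$, $D$ is injective, and by (\ref{additive}) the quotient equals $(b(X(u))-b(X(s)))/(X(u)-X(s))$. The last claim follows from (\ref{main}).
\end{proof}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item Adding a constant $c$ to $b$ leaves (\ref{Deq}) unchanged and amounts to shifting $\sigma B$ by $t\mapsto ct$. The divergence between the two laws of $(X,Y)$ is then proportional to $c^2T^{2-2H}/\sigma^2$. So the constant cannot be recovered when $T$ is fixed, which explains the loss $|.|_I$ used below.
\item In the ergodic setting of \cite{CM19}, each point is eventually visited. Thus $\widetilde b_T$ converges at the rate $T^{H-1}$, instead of nearly $T^{(H-1)/3}$, and the previous remark shows that this is optimal.
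\end{enumerate}

\subsection{Well-posedness of the inverse problem}
Formula (\ref{formula}) differentiates $\dot D$ along a fractal set, and says nothing about perturbed data. The following theorem shows that no differentiation is needed.

\begin{theorem}\label{stability}
Let $H\in]0,1[$ and let $b$ be Lipschitz continuous. Almost surely, for every compact interval $I$ on which $\Lambda>0$, there exists a random $C_I<\infty$ such that, for all Borel functions $f,g:\R\to\R$,
\[
|f|_I^2\le C_I\int_0^T(f(X(t))-g(Y(t)))^2dt.
\]
\end{theorem}
In particular, every candidate drift $\widetilde b$, however irregular, satisfies
\[
|\widetilde b-b|_I^2\le C_I\|\dot D-\widetilde b(Y)+\widetilde b(X)\|_2^2.
\]
The theorem fails for strictly monotone paths, as the choice $g=f\circ X\circ Y^{-1}$ shows.

\subsection{Convergence of the least squares estimator}
Set $\Delta:=T/n$ and $t_i:=i\Delta$. The data are now $(X(t_i),Y_\eta(t_i))$ for $0\le i\le n$.

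For $\beta>1$ and $k:=\lceil\beta\rceil-1$, let $\Sigma(\beta,L)\subset\mathcal B_L$ be the set of $b\in C^k(\R)$ such that $|b(0)|$, $\|b'\|_\infty,\dots,\|b^{(k)}\|_\infty$ and the $(\beta-k)$-H\"older semi-norm of $b^{(k)}$ are at most $L$.

\begin{assumption}\label{ass}
$\beta>(1+H)/(2H)$, and $\eta=\eta_n\in[0,n^{-a}]$ for some $a>0$.
\end{assumption}
For $H>1/2$, every $\beta\ge3/2$ is allowed. We write
\[
\nu_n:=n^{-H-1/2}+\eta_n\qquad\textrm{and}\qquad r_n:=\nu_n^{2\beta/(2\beta+1)}.
\]

The estimator is built in three stages. First, $H$ and $\omega:=\sigma\Delta^H$ are estimated by quadratic variations, as in Istas and Lang \cite{IL}. For $k\in\{1,2\}$, let $S_k$ be the empirical mean of the $(X(t_{i+2k})-2X(t_{i+k})+X(t_i))^2$. Let $\widehat H$ be the point of $n^{-1/2}\mathbb Z\,\cap\,]0,1[$ closest to $\frac12\log_2(S_2/S_1)$, and set $\widehat\omega:=(S_1/(4-4^{\widehat H}))^{1/2}$.

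Second, $X$ is interpolated. Let $B_{H'}$ be a fractional Brownian motion of index $H'$. Given $B_{H'}(1),\dots,B_{H'}(n)$, the variable $B_{H'}(t/\Delta)$ is Gaussian with mean $\sum_ja_j(H',t)B_{H'}(j)$ and standard deviation $s(H',t)\le1$. These deterministic coefficients are obtained from a linear system. Put
\[
m(H',t):=x_0+\sum_{j=1}^na_j(H',t)(X(t_j)-x_0).
\]
For $t\in[t_{i-1},t_i[$ and $z\in\R$, let $\widehat X(t,z)$ be the projection of $m(\widehat H,t)+\widehat\omega s(\widehat H,t)z$ onto the interval of center $X(t_{i-1})$ and radius $\widehat\omega\log n$.

Third, for continuous functions $d$ on $[0,T]$ and $g$ on $\R$, let $\mathcal A_dg$ be the step function whose value on $[t_{i-1},t_i[$ is
\[
\frac1\Delta\int_{t_{i-1}}^{t_i}\int_\R\big(g(\widehat X(t,z)+d(t))-g(\widehat X(t,z))\big)\varphi(z)\,dz\,dt.
\]
Let $\overline D$ be the linear interpolation of the observed values $D_\eta(t_i)$, and let $\overline D'$ be its derivative. The estimator is any measurable choice
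\[
\widehat b_n\in\operatorname*{argmin}_{g\in\Sigma(\beta,L)}\|\overline D'-\mathcal A_{\overline D}\,g\|_2^2.
\]
It minimizes a convex quadratic function over a compact convex set.

\begin{theorem}\label{upper}
Under Assumption \ref{ass}, for every compact interval $I$ and every $\lambda>0$,
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{b\in\Sigma(\beta,L)}
\mathbb P_b\Big(|\widehat b_n-b|_I>Ar_n,\ \min_I\Lambda\ge\lambda\Big)=0.
\]
\end{theorem}
A restriction to the explored region is unavoidable on a fixed horizon, just as in volatility estimation (see Hoffmann \cite{Ho}).

\subsection{Optimality of the rate}
The lower bound already holds for the dissipative drifts considered in \cite{CM19}. For $0<M<L$, set $\Sigma_M:=\{b\in\Sigma(\beta,L):b'\le-M\}$.

\begin{theorem}\label{lower}
Under Assumption \ref{ass}, for every compact interval $I$,
\[
\lim_{c\to0}\liminf_{n\to\infty}\inf_{\widetilde b_n}\sup_{b\in\Sigma_M}\mathbb P_b(|\widetilde b_n-b|_I>cr_n)=1.
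\]
The infimum is over all estimators, including those which use $H$, $\sigma$ and $\eta$.
\end{theorem}
The two bounds match on the event $\Omega_I:=\{\min_I\ell_X([0,T],.)>0\}$. Indeed, for $b\in\Sigma_M$ we have $\Lambda\ge M\varepsilon e^{-LT}\ell_X([0,T],.)$. Letting $\lambda\to0$ and using Lemma \ref{contiguity}, Theorem \ref{upper} holds over $\Sigma_M$ with $\Omega_I$ in place of $\{\min_I\Lambda\ge\lambda\}$. Since the limit in Theorem \ref{lower} is $1$, that bound also holds conditionally on $\Omega_I$ whenever $\Q(\Omega_I)>0$. This is the case for every small enough neighborhood $I$ of any point, because the local time is continuous and has positive expectation.

\medskip\noindent\textbf{Example.} For $\eta=0$, the rate $r_n=n^{-(2H+1)\beta/(2\beta+1)}$ is always faster than $n^{-1/2}$. For $\beta=2$, it equals $n^{-4/5}$ if $H=1/2$, and $n^{-1}$ if $H=3/4$.

\section{Proofs}

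\subsection{Proof of Proposition \ref{smoothing}}
We use the matrix Freedman inequality \cite[Corollary 1.3]{Tr}. Let $(\xi_k)$ be martingale differences of size $d_1\times d_2$ with $\|\xi_k\|\le R$, and let $\mathcal V$ be the larger of the norms of $\sum_k\E_{k-1}(\xi_k\xi_k^*)$ and $\sum_k\E_{k-1}(\xi_k^*\xi_k)$. Then
\begin{equation}\label{freedman}
\mathbb P\Big(\Big\|\sum_k\xi_k\Big\|\ge u,\ \mathcal V\le v\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{v+Ru/3}\Big).
\end{equation}

We work under $\Q_b'$. Let $(\mathcal F_t)$ be the filtration of the two-sided Brownian motion in the Mandelbrot--Van Ness representation of $Y$. Two cases are treated together. In both, $f$ is supported in $[-N,N]$, $\|f\|_p\le1$ and $\|g\|_{p'}\le1$.
\begin{itemize}
\item[(A)] $(p,p')=(2,2)$, $f\in\mathcal S_N\ominus\mathcal S_{N/2}$, and $g\in\mathcal S_N$ is supported in $[-N,N]$.
\item[(B)] $(p,p')=(1,\infty)$, $f=\frac N2(\one_A-\one_{A'})$ for two adjacent cells $A,A'$, and $g$ is the function of statement (2), rescaled so that $|g|\le1$.
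\end{itemize}
In both cases, the compactly supported primitive $F$ of $f$ satisfies $|F|\le|f|/N$. We claim that, for all $N$ above a tight threshold and all such $f,g$,
\begin{equation}\label{claim}
|\langle f,\K_Jg\rangle|\le N^{-\theta/2}.
\end{equation}

Split $J$ into $\lceil N^{1-\theta}\rceil$ consecutive blocks $I_k=[s_k+\tau,s_k+2\tau]$ of equal length $\tau\asymp N^{\theta-1}$. Take $N$ large enough that $s_1\ge0$, and $s_1\ge s$ in case (B). Put $\Theta:=N^{\theta/8}$. By the choice of $\theta$,
\begin{equation}\label{scales}
N\tau^{1+H}+N\tau^{2-H}\le CN^{-2\theta}.
\end{equation}
Write $\E_k:=\E(.|\mathcal F_{s_k})$. For $t\in I_k$, the conditional law of $Y(t)$ given $\mathcal F_{s_k}$ is Gaussian, with variance $c(t-s_k)^{2H}$ and a mean $m_k(t)$ which is smooth in $t$. Let $p_k(t,.)$ be its density. Set $G_k:=\{\|\ell_Y(I_k,.)\|_\infty\le\Theta\tau^{1-H}\}$, and let $\Omega_N$ be the event on which, for every $k$:
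\begin{itemize}
\item[(a)] $\sup_{[s_k,s_k+2\tau]}|Y-Y(s_k)|+\sup_{I_k}(|m_k-Y(s_k)|+\tau|\dot m_k|)\le\Theta\tau^H$;
\item[(b)] $G_k$ holds and $\E_k\one_{G_k^c}\le N^{-3}$;
\item[(c)] $\ell_X([0,T],.)$ and $\ell_Y([0,T],.)$ are at most $\Theta$, and $\|X\|_\infty\vee\|Y\|_\infty<N$.
\end{itemize}
By scaling and stationarity, the left side of (a) divided by $\tau^H$ has a fixed law with Gaussian tails. Likewise, $\tau^{H-1}\|\ell_Y(I_k,.)\|_\infty$ has a fixed law with moments of all orders. By Markov's inequality, the probability that (a) or (b) fails decays faster than any power of $N$. Condition (c) holds beyond a tight threshold by Proposition \ref{loctime}. Hence $\Omega_N$ holds for all $N$ beyond a tight threshold.

\medskip\noindent\emph{Step 1: linearization.} Put $D_k(t):=D(s_k)+\dot D(s_k)(t-s_k)$, $X_k:=Y-D_k$ and
\[
Z_k(f,g):=\dot D(s_k)\int_{I_k}f(X_k(t))g(Y(t))dt.
\]
On $\Omega_N$, (\ref{additive}) and (a) give $|\dot D-\dot D(s_k)|\le C\Theta\tau^H$ on $[s_k,s_k+2\tau]$, and so $|X_k-X|\le e:=C\Theta\tau^{1+H}$ there. The function $f^*(x):=\sup_{|z|\le e}|f(x+z)-f(x)|$ vanishes unless $x$ is within $e$ of an endpoint of a cell. Thus $\|f^*\|_p\le C(Ne)^{1/p}$. By H\"older's inequality, (c) and (\ref{scales}),
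\begin{equation}\label{step1}
\Big|\langle f,\K_Jg\rangle-\sum_kZ_k(f,g)\Big|\le C\Theta\big((Ne)^{1/2}+\Theta\tau^H\big)\le C\Theta^2N^{-\theta}.
\end{equation}

\noindent\emph{Step 2: conditional means.} Let $B_k$ be the interval of center $Y(s_k)$ and radius $2\Theta\tau^H$. Let $A_k$ be the interval of center $X(s_k)$ and radius $3\Theta\tau^H$. For large $N$, $B_k-D_k(t)\subset A_k$ for every $t\in I_k$. On $\Omega_N$, differentiating the Gaussian density gives
\begin{equation}\label{density}
p_k(t,y)+\tau|\partial_tp_k(t,y)|\le C\Theta\tau^{-H}\one_{B_k}(y)+N^{-3}\quad;\quad t\in I_k.
\end{equation}
If $x\in A_k$, then $|X-x|\le5\Theta\tau^H$ on the whole of $I_k$. The same holds for $B_k$ and $Y$. So (c) implies
\begin{equation}\label{overlap}
\sum_k(\one_{A_k}+\one_{B_k})\le C\Theta^2\tau^{H-1}.
\end{equation}
The factor $\dot D(s_k)$ produces an exact derivative:
\[
\E_kZ_k(f,g)=-\int_\R g(y)\int_{I_k}\partial_t[F(y-D_k(t))]\,p_k(t,y)\,dt\,dy.
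\]
Integrate by parts in $t$, and use (\ref{density}), (\ref{overlap}) and $\|F\|_p\le1/N$:
\begin{equation}\label{step2}
\begin{aligned}
\sum_k|\E_kZ_k(f,g)|&\le C\Theta\tau^{-H}\sum_k\|F\one_{A_k}\|_p\|g\one_{B_k}\|_{p'}+CN^{-2}\\
&\le\frac{C\Theta^3}{N\tau}\le C\Theta^3N^{-\theta}.
\end{aligned}
\end{equation}

\noindent\emph{Step 3: fluctuations.} During $I_k$, $D_k$ varies by at most $C\tau$. While $X_k$ lies in a given cell, $Y$ therefore lies in an interval of length $C\tau$. On $G_k$, this lasts at most $C\Theta\tau^{2-H}$. With $R:=C\Theta N^{-2\theta}$, it follows from (\ref{scales}) that, on $G_k$,
\[
\int_{I_k}|f(X_k)|^pdt\le R\qquad\textrm{and, in case (A),}\qquad\int_{I_k}g(Y)^2dt\le R.
\]
Hence $\widetilde Z_k:=Z_k\one_{G_k}$ satisfies $|\widetilde Z_k(f,g)|\le CR$ and
\[
\widetilde Z_k(f,g)^2\le CR\int_{I_k}|f(X_k)|^pdt.
\]
In case (A), we also have $\widetilde Z_k(f,g)^2\le CR\int_{I_k}g(Y)^2dt$. By (\ref{density}) and (\ref{overlap}), the sum over $k$ of the conditional expectations of either integral is at most $C\Theta^3$ on $\Omega_N$.

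In case (A), regard $\widetilde Z_k$ as a matrix with at most $2N^2$ rows and columns. Taking the supremum over $g$ in the first bound and over $f$ in the second gives, on $\Omega_N$,
\[
\Big\|\sum_k\E_k(\widetilde Z_k\widetilde Z_k^*)\Big\|+\Big\|\sum_k\E_k(\widetilde Z_k^*\widetilde Z_k)\Big\|\le C\Theta^3R.
\]
In case (B), the same bound holds for each of at most $2N^2$ scalar sequences. Centering only decreases these quadratic variations. Since $\widetilde Z_k$ is $\mathcal F_{s_{k+2}}$-measurable, we can apply (\ref{freedman}) to $\widetilde Z_k-\E_k\widetilde Z_k$, separately for even and odd $k$, with $u=\Theta^3N^{-\theta}$ and $v=C\Theta^4N^{-2\theta}$. Outside an event of probability at most $CN^2e^{-c\Theta^2}$, we get on $\Omega_N$, for all admissible $f,g$,
\begin{equation}\label{step3}
\Big|\sum_k(\widetilde Z_k-\E_k\widetilde Z_k)(f,g)\Big|\le2\Theta^3N^{-\theta}.
\end{equation}
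The bound $|Z_k(f,g)|\le CN\tau$ always holds. So, by (b), replacing $\widetilde Z_k$ with $Z_k$ in (\ref{step3}) costs at most $CN^{-2}$. Since $\Theta^3N^{-\theta}=N^{-5\theta/8}$, the bounds (\ref{step1}), (\ref{step2}) and (\ref{step3}) prove (\ref{claim}).

\medskip\noindent\emph{Step 4: conclusion.} Case (A) and (c) give $\|(P_N-P_{N/2})\K_JP_N\|\le N^{-\theta/2}$. The sign of $\varepsilon$ played no role, so we may exchange $X$ and $Y$ and work under $\Q$. This gives the same bound for $P_N\K_J(P_N-P_{N/2})$. Therefore, beyond a tight threshold,
\[
\|P_N\K_JP_N-P_{N/2}\K_JP_{N/2}\|\le2N^{-\theta/2}.
\]
As $P_N$ tends strongly to the identity, summation proves (1).

By case (B), the averages of $\K_Jg$ on adjacent cells differ by at most $2N^{-\theta/2}$ for large $N$. The step functions $P_N\K_Jg$ thus converge uniformly, and their jumps tend uniformly to $0$. Their limit is continuous, which proves (2).\qed

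\subsection{Proof of Theorem \ref{stability}}
We prove a local statement which is uniform along convergent sequences of drifts, as required for Theorem \ref{upper}. Let $b_n\to b$ in $\mathcal B_L$. The objects $D^n$, $Y^n$, $\K_J^n$ and $\Lambda^n$ are built from the same path $X$, with the drift $b_n$ and with $\eta=0$.

\begin{lemma}\label{local}
Along a deterministic subsequence, the following holds $\Q$-almost surely. The local times of the $Y^n$ are uniformly bounded. Moreover, for every $x$ with $\Lambda(x)>0$, there exist compact intervals $U,V$, with $x$ interior to $U$, and $C<\infty$ such that
\begin{multline}\label{poincare}
\inf_{c\in\R}\big(\|f-c\|_{L^2(U)}^2+\|g-c\|_{L^2(V)}^2\big)\\
\le C\int_0^T\one_U(X)\one_V(Y^n)(f(X)-g(Y^n))^2dt
\end{multline}
for all large $n$ and all $(f,g)\in L^2(U)\times L^2(V)$. The threshold on $n$ does not depend on $(f,g)$.
\end{lemma}
\begin{proof}
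By Gronwall's lemma, $D^n\to D$ in $C^1([0,T])$. The local times of $Y^n$ converge to that of $Y$ in the sense of distributions, and they are tight for the uniform norm by Proposition \ref{loctime}. So they converge uniformly, in probability. For fixed $N$, $P_N\K_J^nP_N\to P_N\K_JP_N$ by dominated convergence. By Proposition \ref{smoothing}(1), $\|\K_J^n-\K_J\|\to0$ in probability. We choose a subsequence along which these convergences are almost sure, for all compact $J\subset]0,T]$ with rational endpoints. In the rest of this proof, constants may depend on the path and on $x$.

\medskip\noindent\emph{Step 1: choice of $U$ and $V$.} Since $\Lambda(x)>0$, there is a compact interval $J_0\subset]0,T]$ on which $\dot D$ does not vanish and such that $\ell_X(J_0,x)>0$. We assume that $\dot D>0$ on $J_0$, the other case being symmetric. Fix $\kappa>0$ so small that $H+3\kappa/\gamma<1$ and $H+H\gamma+\kappa<1$.

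Split $J_0$ into intervals of a small length $\tau$. On those where $X$ hits $x$, we have $|X-x|\le C\tau^{H-\kappa}$. As $\ell_X$ is bounded, there are at most $C\tau^{H-\kappa-1}$ of them. One of them, $J_*$, thus satisfies $\ell_X(J_*,x)\ge4l$, where $l:=c\tau^{1-H+\kappa}$. It contains three disjoint compact intervals $J_1<J_2<J_3$, with rational endpoints, such that $\ell_X(J_i,x)\ge l$.

Set $\rho:=\tau^{H+3\kappa/\gamma}$, so that $\tau=o(\rho)$. Choose a rational number $d$ strictly between $D(J_1)$ and $D(J_2)$, and a compact interval $U$ with rational endpoints such that $[x-\rho,x+\rho]\subset U\subset[x-2\rho,x+2\rho]$. Put $V:=U+d$ and $U':=[x-\rho/2,x+\rho/2]$. If $\tau$ is small, then for some $\delta>0$,
\begin{equation}\label{shift}
|D-d|\le\rho/4\textrm{ on }J_*,\qquad D-d\le-\delta\textrm{ on }J_1,\qquad D-d\ge\delta\textrm{ on }J_2.
\end{equation}
By Proposition \ref{loctime}, the oscillations of $\ell_X(J_i,.)$ on $U$ and of $\ell_Y(J_i,.)$ on $V$ are $O(\tau^{1-H+2\kappa})=o(l)$. On $J_*$, $X\in U'$ implies $Y\in V$, so $\int_V\ell_Y(J_i,y)dy\ge\int_{U'}\ell_X(J_i,z)dz$. We can therefore fix $\tau$ such that
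\begin{equation}\label{positive}
\ell_X(J_i,.)\ge l/2\textrm{ on }U\quad\textrm{and}\quad\ell_Y(J_i,.)\ge l/16\textrm{ on }V\quad;\quad i=1,2,3.
\end{equation}

On $\mathbb H:=L^2(U)\times L^2(V)$, with functions extended by $0$, consider the bounded quadratic forms
\[
Q_i(f,g):=\int_{J_i}\one_U(X)\one_V(Y)(f(X)-g(Y))^2|\dot D|\,dt
\]
and $Q:=Q_1+Q_2+Q_3$. By (\ref{shift}), $(X,Y)\in U\times V$ at each time of $J_2$ when $X$ is in the left half of $U$ or $Y$ is in the right half of $V$. The same is true on $J_1$ for the opposite halves. Expanding the square and using (\ref{positive}), we obtain
\begin{equation}\label{garding}
(Q_1+Q_2)(f,g)\ge c\|(f,g)\|_{\mathbb H}^2-2\langle f,(\K_{J_1}+\K_{J_2})g\rangle.
\end{equation}

\noindent\emph{Step 2: the kernel of $Q$ is $\R(1,1)$.} By (\ref{garding}) and the compactness of the $\K_{J_i}$, the kernel $\mathcal N$ of $Q_1+Q_2$ has finite dimension. It is stable under $(f,g)\mapsto(\one_A\circ f,\one_A\circ g)$ for every Borel set $A$. So its elements take finitely many values, up to null sets.

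We now use the fact that $J_3$ lies in the future. For each of the countably many choices of $U,V,J_1,J_2,J_3$, the nonnegative operator $S$ associated with $Q_1+Q_2$ is determined by the path up to time $\max J_2<\min J_3$. The projection onto $\mathcal N$ is the strong limit of $(\mathrm{Id}+kS)^{-1}$ as $k\to\infty$. Applying it to a fixed basis of $\mathbb H$ gives a countable family which is measurable with respect to that past, and which spans $\mathcal N$ when $\dim\mathcal N<\infty$. Apply Proposition \ref{smoothing}(2) to the second components of this family, truncated at all integer levels. Outside a null set which does not depend on $x$, we conclude that $\K_{J_3}g$ is continuous for every $(f,g)\in\mathcal N$.

Suppose that $Q(f,g)=0$. Then $(f,g)\in\mathcal N$, and $Q_3(f,g)=0$ gives
\[
f\cdot\K_{J_3}1=\K_{J_3}g\quad\textrm{almost everywhere on }U'.
\]
The function $\K_{J_3}1$ is continuous, and positive on $U'$ by (\ref{positive}). So $f$ has a continuous representative on $U'$. As it takes finitely many values, it is constant there. Subtracting this constant from $f$ and $g$, we may assume that $f=0$ on $U'$.

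Assume that $f=0$ almost everywhere on an interval $E$ with $U'\subset E\subset U$. Let $z\in U$ be within $\delta$ of $E$. By (\ref{shift}), $Y(t)=z+d$ implies $X(t)\in E$, for $t\in J_2$ if $z\ge x$ and for $t\in J_1$ if $z\le x$. By (\ref{positive}), $g(z+d)=0$ for almost every such $z$. The same argument goes from $g(.+d)$ to $f$. After finitely many steps, $f=g=0$.

\medskip\noindent\emph{Step 3: compactness.} Let $Q^n$ be defined as $Q$, with $(Y^n,D^n)$ in place of $(Y,D)$. If (\ref{poincare}) fails, then along a further subsequence there are unit vectors $(f_n,g_n)\in\mathbb H$, orthogonal to $(1,1)$, such that $Q^n(f_n,g_n)\to0$. We may assume that they converge weakly to some $(f,g)$.

By the convergence of $D^n$ and of the local times, the analogue of (\ref{garding}) for $Y^n$ holds for large $n$ with a fixed $c>0$. The operators $\K^n_{J_i}$ converge in norm to compact operators, so $\langle f,(\K_{J_1}+\K_{J_2})g\rangle\ge c/2$. Hence $(f,g)\ne0$.

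Set $\K^n:=\sum_{i=1}^3\K^n_{J_i}$, and let $(\phi,\psi)\in\mathbb H$ be a pair of bounded functions. The bilinear form of $Q^n$, evaluated at $(f_n,g_n)$ and $(\phi,\psi)$, equals
\[
\langle f_n\phi,\K^n\one_V\rangle+\langle\one_U,\K^n(g_n\psi)\rangle-\langle f_n,\K^n\psi\rangle-\langle\phi,\K^ng_n\rangle.
\]
This converges to the bilinear form of $Q$ at $(f,g)$ and $(\phi,\psi)$. It also tends to $0$, by the Cauchy--Schwarz inequality. By density, $Q(f,g)=0$. Since $(f,g)$ is nonzero and orthogonal to $(1,1)$, this contradicts Step 2.
\end{proof}

To prove Theorem \ref{stability}, take $b_n=b$ and cover $I$ by the interiors of finitely many intervals $U_j$ given by Lemma \ref{local}. As $I$ is connected, comparing the optimal constants on the overlaps gives
\begin{equation}\label{chain}
|f|_I\le C\sum_j|f|_{U_j}.
\end{equation}
This proves the theorem for bounded $f$ and $g$. In general, truncating both functions at the same level decreases $|f(X)-g(Y)|$. One concludes by Fatou's lemma applied to $|f|_I^2=(2|I|)^{-1}\iint_{I^2}(f(x)-f(y))^2dxdy$.\qed

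\subsection{Proof of Theorem \ref{upper}}
We work under $\Q$. Set $\mathcal G:=\sigma(X(t_i),i\le n)$, $m:=m(H,.)$ and $s:=s(H,.)$. The centered Gaussian process $X-m$ is independent of $\mathcal G$, with standard deviation $\omega s$. Note that $\widehat X$ is $\mathcal G$-measurable.

\begin{lemma}\label{kriging}
For every $\phi\in L^2([0,T])$, $\mathrm{var}\langle X-m,\phi\rangle\le Cn^{-2H-1}\|\phi\|_2^2$. Moreover,
\[
\int_0^T\int_\R|\widehat X(t,z)-m(t)-\omega s(t)z|^2\varphi(z)\,dz\,dt=O_\Q(n^{-2H-1}\log^2n).
\]
\end{lemma}
\begin{proof}
The variance can only increase if $m$ is replaced with the linear interpolation of the $X(t_i)$. The scalar product then becomes $\sum_i\int Xd\mu_i$. Here $\mu_i$ is carried by $[t_{i-1},t_i]$, annihilates affine functions, and has total variation $v_i\le2\Delta^{1/2}\|\phi\|_{L^2([t_{i-1},t_i])}$. The covariance of two terms is $-\frac{\sigma^2}2\iint|t-u|^{2H}\mu_i(dt)\mu_j(du)$. By Taylor's formula, its modulus is at most $C\Delta^{2H}(1+|i-j|)^{2H-4}v_iv_j$. Summation gives the first claim.

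The same decay of correlations gives $S_k=(4-4^H)k^{2H}\omega^2(1+O_\Q(n^{-1/2}))$. So $\widehat H-H$ and $\widehat\omega/\omega-1$ are $O_\Q(n^{-1/2})$.

Fix $K>0$ and a deterministic $H'$ with $|H'-H|\le Kn^{-1/2}$, and put $\kappa_n:=n^{-1/2}\log n$. For signed measures of total mass zero on $[0,n]$, define
\[
(\mu,\mu')_{H'}:=\mathrm{cov}\Big(\int B_{H'}d\mu,\int B_{H'}d\mu'\Big)=c_{H'}\int_\R\widehat\mu(y)\overline{\widehat{\mu'}(y)}\,|y|^{-1-2H'}dy,
\]
where $c_{H'}>0$ is smooth in $H'$. Let $|.|_{H'}$ be the associated norm. Let $e_{H'}:=\delta_{t/\Delta}-\sum_{j=0}^na_j(H',t)\delta_j$, where $a_0$ makes the total mass zero. Then $|e_{H'}|_{H'}=s(H',t)\le1$, and $e_{H'}$ is orthogonal for $(.,.)_{H'}$ to the measures carried by the integers.

For such measures, Parseval's identity gives $|\mu|_{H'}^2\ge c\sum_j\mu(\{j\})^2$. Applied to $e_{H'}-\delta_{t/\Delta}+\delta_{\lfloor t/\Delta\rfloor}$, this shows that $e_{H'}$ has total variation at most $C\sqrt n$. If $\mu$ and $\mu'$ have total variation at most $C\sqrt n$, their Fourier transforms are bounded by $Cn^{3/2}\min(1,|y|)$. For $A$ large, the frequencies $|y|\notin[n^{-A},n^A]$ thus contribute $O(n^{-4})$ to both scalar products. On the other frequencies, the ratio of the two spectral densities is $1+O(\kappa_n)$. Therefore
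\begin{equation}\label{compare}
|(\mu,\mu')_{H'}-(\mu,\mu')_H|\le C\kappa_n|\mu|_H|\mu'|_H+Cn^{-4}.
\end{equation}
The measure $v:=e_{H'}-e_H$ is carried by the integers. The two orthogonality relations and (\ref{compare}) give
\[
|v|_H^2=(v,e_{H'})_H-(v,e_{H'})_{H'}\le C\kappa_n|v|_H(1+|v|_H)+Cn^{-4}.
\]
So $|v|_H\le C\kappa_n$, that is, $\E|m(H',t)-m(t)|^2\le C\omega^2\kappa_n^2$. Using (\ref{compare}) with $\mu=\mu'=e_{H'}$, we also get $|s(H',t)-s(t)|\le C\kappa_n$. These bounds are uniform in $t$.

On $\{|\widehat H-H|\le Kn^{-1/2}\}$, $\widehat H$ takes at most $2K+1$ values. This proves the second claim before the projection in the definition of $\widehat X$. That projection is $1$-Lipschitz, so it adds at most $(|m(t)+\omega s(t)z-X(t_{i-1})|-\widehat\omega\log n)_+$ to the error. Under $\Q\otimes\varphi(z)dz$, the variable inside the modulus is centered Gaussian with variance at most $\omega^2$. Its contribution is negligible on $\{\widehat\omega\ge\omega/2\}$.
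\end{proof}

Suppose that Theorem \ref{upper} fails. By Lemma \ref{contiguity}, along a subsequence there are $b_n\in\Sigma(\beta,L)$ and $A_n\to\infty$ such that
\begin{equation}\label{contra}
\Q\Big(|g_n|_I>A_nr_n,\ \min_I\Lambda^n\ge\lambda\Big)\ge c>0,
\end{equation}
where $g_n:=\widehat b_n-b_n\in\Sigma(\beta,2L)$ and the data are built with $b_n$. We may assume that $b_n\to b$ and that Lemma \ref{local} applies. Since $\Lambda^n\to\Lambda$ uniformly, (\ref{contra}) is contradicted once we show that $|g_n|_I=O_\Q(r_n)$ on $\{\min_I\Lambda>0\}$. By Assumption \ref{ass}, $\nu_n\log n=o(r_n)$.

\medskip\noindent\emph{Step 1: the noise.} Put $u:=b_n(X+D_\eta)-b_n(X)$, and let $\Pi$ be the projection onto step functions on the grid. Then
\[
\langle\overline D',\phi\rangle=\langle u,\Pi\phi\rangle+\eta\int_0^T\Pi\phi\,dW.
\]
By (\ref{Deq}) and Gronwall's lemma, for fixed $m$, the map $(X-m,\eta W)\mapsto u$ is $C$-Lipschitz from $L^2\times L^2$ to $L^2$. By Lemma \ref{kriging}, the covariance operator of $(X-m,\eta W)$ has norm at most $C\nu_n^2$. So, given $\mathcal G$, $\langle u,\Pi\phi\rangle$ is a $C\nu_n\|\phi\|_2$-Lipschitz function of a standard Gaussian sequence. By Gaussian concentration \cite[Theorem 5.5]{BLM} and the Cauchy--Schwarz inequality, $\xi:=\overline D'-\E(\overline D'|\mathcal G)$ satisfies
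\begin{equation}\label{subgauss}
\E(e^{\langle\xi,\phi\rangle}|\mathcal G)\le e^{C\nu_n^2\|\phi\|_2^2}\quad;\quad\phi\in L^2([0,T]).
\end{equation}

\noindent\emph{Step 2: the bias.} Put $\widetilde D:=\E(\overline D|\mathcal G)$. Then $\overline D(t)-\widetilde D(t)=\langle\xi,\one_{[0,t]}\rangle$ has $L^2(\Q)$ norm at most $C\nu_n$. By (\ref{Deq}), the interpolation error $D_\eta(t)-\overline D(t)$ has $L^2(\Q)$ norm at most $C(\Delta^{1+H}+\eta\Delta^{1/2})\le C\nu_n$. Hence, up to an error $C\nu_n$ in $L^2(\Q)$, $\E(u(t)|\mathcal G)$ equals
\[
\int_\R\big(b_n(m(t)+\omega s(t)z+\widetilde D(t))-b_n(m(t)+\omega s(t)z)\big)\varphi(z)dz.
\]
Replace $\widetilde D$ with $\overline D$ and $m+\omega sz$ with $\widehat X$, and apply $\Pi$. By Lemma \ref{kriging},
\begin{equation}\label{regression}
\overline D'=\mathcal A_{\overline D}\,b_n+\xi+e_n,\qquad\|e_n\|_2=O_\Q(\nu_n\log n).
\end{equation}

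\noindent\emph{Step 3: the prediction error.} The operator $\mathcal A_{\overline D}$ depends on $\xi$, so we enlarge the class of regression functions. Let $R:=\nu_n\log n$. Let $\mathcal D$ be the set of functions $\widetilde D+w$, where $w$ is piecewise linear on the grid, $w(0)=0$ and $|w(t)-w(t')|\le R|t-t'|^{1/2}$. By (\ref{subgauss}) and a union bound over pairs of grid points, $\Q(\overline D\in\mathcal D)\to1$. The class
\[
\mathcal C:=\{\mathcal A_dg:g\in\Sigma(\beta,2L),\ d\in\mathcal D\}
\]
is $\mathcal G$-measurable and star-shaped around $0$. For a $\mathcal G$-measurable $K=O_\Q(1)$,
\[
\|\mathcal A_dg-\mathcal A_{\tilde d}\,\tilde g\|_\infty\le2\|g-\tilde g\|_{L^\infty([-K,K])}+2L\|d-\tilde d\|_\infty.
\]
For the uniform norm and at radius $\rho\le1$, the entropy of $\Sigma(\beta,2L)$ on $[-K,K]$ is at most $C_K\rho^{-1/\beta}$ \cite[Theorem 2.7.1]{VW}. The entropy of $\mathcal D$ vanishes for $\rho>R\sqrt T$. Otherwise it is at most $C\min\{(R/\rho)^2,n\log(CR/\rho)\}$, by the same theorem and because $\mathcal D$ has dimension $n$. Its square root thus has integral at most $CR\log n$.

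Let $Z_n:=\sup\{\langle\xi,f\rangle:f\in\mathcal C,\ \|f\|_2\le r_n\}$. By (\ref{subgauss}) and Dudley's entropy bound \cite[Corollary 13.2]{BLM},
\[
\E(Z_n|\mathcal G)\le C_K\nu_n\big(r_n^{1-1/(2\beta)}+\nu_n\log^2n\big)\le C_Kr_n^2.
\]
The definition of $\widehat b_n$ and (\ref{regression}) give $\|\mathcal A_{\overline D}\,g_n\|_2^2\le2\langle\xi+e_n,\mathcal A_{\overline D}\,g_n\rangle$. As $\mathcal C$ is star-shaped, on $\{\overline D\in\mathcal D\}$,
\[
\|\mathcal A_{\overline D}\,g_n\|_2\le r_n+2\|e_n\|_2+2Z_n/r_n=O_\Q(r_n).
\]

\noindent\emph{Step 4: inversion.} By Assumption \ref{ass}, we can choose $\alpha$ such that
\[
\max\Big(H-\frac12,\frac{2H+1}{2\beta+1}\Big)<\alpha<H.
\]
Put $h:=r_n^{1/\beta}$, so that $n^{-\alpha}=o(h)$. By (\ref{gronwall}) and the H\"older continuity of $\dot D^n$, we have $\|\overline D-D^n\|_\infty=O_\Q(\eta+n^{-1-\alpha})=O_\Q(\nu_n)$. Therefore
\[
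\|\mathcal A_{D^n}g_n\|_2=O_\Q(r_n).
\]
Let $E_n$ be the event on which $|\widehat X(t',z)-X(t)|+|D^n(t')-D^n(t)|\le n^{-\alpha}$ for all $z$ and all $t,t'$ in a common grid interval. By the projection in the definition of $\widehat X$, $\Q(E_n)\to1$. With $g_n^\sharp(x):=\sup_{|z|\le h}|g_n'(x+z)|$, we have on $E_n$, for large $n$,
\begin{equation}\label{blur}
|g_n(Y^n)-g_n(X)|\le|\mathcal A_{D^n}g_n|+n^{-\alpha}\big(g_n^\sharp(X)+g_n^\sharp(Y^n)\big).
\end{equation}
Moreover, for every interval $U$ with $|U|\ge h$ and every $c\in\R$,
\begin{equation}\label{interp}
\|g_n^\sharp\|_{L^2(U)}\le Ch^{-1}\big(\|g_n-c\|_{L^2(U)}+h^\beta|U|^{1/2}\big).
\end{equation}
Indeed, split $U$ into pieces of length between $h$ and $2h$. On the $h$-neighborhood of each piece, $g_n-c$ is a Taylor polynomial up to $O(h^\beta)$, with an error $O(h^{\beta-1})$ on the derivative. The equivalence of norms on polynomials of bounded degree gives (\ref{interp}).

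Now fix a path with $\min_I\Lambda>0$, and let constants depend on it. Take $x\in I$ and $U,V$ as in Lemma \ref{local}. Let $\Phi_n^2$ be the left side of (\ref{poincare}) for $f=g=g_n$. By (\ref{poincare}), (\ref{blur}), the boundedness of the local times and (\ref{interp}), for all large $n$ such that $E_n$ holds,
\[
\Phi_n\le C\|\mathcal A_{D^n}g_n\|_2+Cn^{-\alpha}h^{-1}(\Phi_n+r_n).
\]
Since $n^{-\alpha}/h\to0$, the term $\Phi_n$ on the right can be absorbed. By a finite covering and (\ref{chain}),
\[
\limsup_{n\to\infty}\frac{\one_{E_n}|g_n|_I}{\|\mathcal A_{D^n}g_n\|_2+r_n}<\infty
\]
almost surely on $\{\min_I\Lambda>0\}$. So $|g_n|_I=O_\Q(r_n)$ on this event, as required.\qed

\subsection{Proof of Theorem \ref{lower}}
The idea is that a small change of the drift can be compensated exactly by moving $X$ between the observation times.

Define $b_*$ by $b_*(0)=0$ and $b_*'(x)=-(L+M)/2+\kappa\arctan x$. Fix $\psi\in C_c^\infty(]0,1[)$ with $\int\psi=0$ and $\|\psi\|_2=1$. Set $q:=\lceil\nu_n^{-2/(2\beta+1)}\rceil$, $h:=|I|/q$ and
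\[
g_k(x):=\lambda h^\beta\psi\Big(\frac{x-\min I}h-k+1\Big),\qquad b_w:=b_*+\sum_{k=1}^qw_kg_k\quad;\quad w\in[0,1]^q.
\]
For a small fixed $\kappa>0$, all small $\lambda>0$ and large $n$, each $b_w$ belongs to $\Sigma_M$. The constants below do not depend on $\lambda$.

We work under $\Q$. Let $Y^w$ be the process $Y_\eta$ built with $b_w$, and let $\Q_w$ be the law of the corresponding data. Let $\tau_k^w$ be the time during which $X$ or $Y^w$ is within $h$ of the support of $g_k$. Then $\sum_k\tau_k^w\le CT$. Put $\Xi:=1+\|X\|_\infty^2$. We claim that, uniformly in $k$ and in $w\in\{0,1\}^q$ with $w_k=0$,
\begin{equation}\label{TV}
\|\Q_w-\Q_{w+\mathbf e_k}\|_{\mathrm{TV}}\le o(1)+C\lambda h^\beta\nu_n^{-1}\E(\Xi^4\tau_k^w)^{1/2},
\end{equation}
where $\mathbf e_k$ is the $k$-th basis vector.

\medskip\noindent\emph{Step 1: the case $\eta\ge n^{-H-1/2}$.} Condition on $X$ and apply Girsanov's theorem to (\ref{Deq}). The divergence between the two laws is at most
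\[
\frac1{2\eta^2}\E\int_0^T(g_k(Y^w)-g_k(X))^2dt\le C\lambda^2h^{2\beta}\nu_n^{-2}\E(\tau_k^w).
\]
Pinsker's inequality gives (\ref{TV}).

\medskip\noindent\emph{Step 2: the case $\eta<n^{-H-1/2}$.} Now $\nu_n\asymp\Delta^{H+1/2}$, and $h\ge\Delta^H$ for large $n$ by Assumption \ref{ass}. Fix $\phi\in C_c^\infty(]0,1[)$ with $\phi\ge0$ and $\int\phi=1$, and set $\phi_i(t):=\phi((t-t_{i-1})/\Delta)$. For $f\in C_c^\infty(]0,T[)$, the squared Cameron--Martin norm relative to $\sigma B$ is at most $C\int|\widehat f(y)|^2|y|^{2H+1}dy$. By interpolation between $\|f\|_2$ and $\|f''\|_2$, the Gram matrix $\Gamma$ of $\phi_1,\dots,\phi_n$ in that space satisfies $\Gamma\le C\Delta^{-2H}\mathrm{Id}$. We can write
\[
X=X^\perp+\sum_{i=1}^n\zeta_i\phi_i,
\]
where $\zeta\sim\mathcal N(0,\Gamma^{-1})$ is independent of $(X^\perp,W)$. The values $X(t_i)=X^\perp(t_i)$ do not depend on $\zeta$.

Condition on $(X^\perp,W)$. At the cost of the term $o(1)$ in (\ref{TV}), assume that $\eta\|W\|_\infty\le\varepsilon e^{-2LT}/2$. By (\ref{gronwall}), $c\le D_\eta\le C$ for all $\zeta$ and all drifts in $\mathcal B_L$. For $s\in[0,1]$, write in this step $b:=b_w+sg_k$ and $Y:=Y^{w+s\mathbf e_k}$. For large $n$,
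\begin{equation}\label{convex}
b'(Y(t))-b'(X(t))\ge c/\Xi\quad;\quad t\in[0,T].
\end{equation}
Indeed, $b_*'(Y)-b_*'(X)\ge c/(1+X^2)$. The perturbation is $O(h^{\beta-1})$, and it vanishes unless $X$ or $Y$ belongs to $I$, in which case $|X|\le C$.

Let $\mathbf D(s,\zeta):=(D_\eta(t_i))_{1\le i\le n}$. The derivative $Z$ of $D_\eta$ with respect to $(s,\zeta)$ in a direction $(1,v)\in\R\times\R^n$ solves
\[
\dot Z=b'(Y)Z+g_k(Y)-g_k(X)+(b'(Y)-b'(X))\sum_iv_i\phi_i,\qquad Z(0)=0.
\]
Put $\mathcal E_i(t):=\exp(-\int_{t_{i-1}}^tb'(Y(r))dr)$. Then $Z$ vanishes on the whole grid if $v_i:=-F_i/G_i$, where
\[
F_i:=\int_{t_{i-1}}^{t_i}\mathcal E_i\,(g_k(Y)-g_k(X))\,dt,\qquad
G_i:=\int_{t_{i-1}}^{t_i}\mathcal E_i\,(b'(Y)-b'(X))\phi_i\,dt.
\]
This choice defines a smooth vector field $v(s,\zeta)$ with $\partial_s\mathbf D=-v\cdot\nabla_\zeta\mathbf D$. By (\ref{convex}), $G_i\ge c\Delta/\Xi$, so $v$ and its derivatives grow at most polynomially in $\zeta$. For $\Psi\in C_c^\infty(\R^n)$, Gaussian integration by parts gives
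\[
\partial_s\E_\zeta\Psi(\mathbf D)=-\E_\zeta(\Psi(\mathbf D)\delta(v)),\qquad\delta(v):=v\cdot\Gamma\zeta-\mathrm{div}\,v.
\]
The conditional total variation distance is therefore at most $\int_0^1\E_\zeta|\delta(v)|ds$.

Since $v_i$ depends only on $\zeta_1,\dots,\zeta_i$, the Jacobian matrix of $v$ is triangular. The isometry for the divergence \cite[Section 1.3]{Nu} then reads
\begin{equation}\label{isometry}
\E_\zeta(\delta(v)^2)=\E_\zeta\Big(v\cdot\Gamma v+\sum_{i,j}\partial_iv_j\,\partial_jv_i\Big)=\E_\zeta\Big(v\cdot\Gamma v+\sum_i(\partial_iv_i)^2\Big).
\end{equation}
Let $\tau_{k,i}\le\Delta$ be the time in $[t_{i-1},t_i]$ during which $X$ or $Y$ lies in the support of $g_k$. Gronwall's lemma gives $\|Y-Y^w\|_\infty\le Ch^\beta\le h$, so $\sum_i\tau_{k,i}\le\tau_k^w$. From $|\partial_iX|+|\partial_iY|\le C$ and $\|b''\|_\infty\le C/h$, we get
\[
|F_i|+h|\partial_iF_i|\le C\lambda h^\beta\tau_{k,i}\qquad\textrm{and}\qquad h|\partial_iG_i|\le C\Delta.
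\]
Thus $|v_i|+h|\partial_iv_i|\le C\lambda h^\beta\Xi^2\tau_{k,i}/\Delta$. By (\ref{isometry}),
\[
\E_\zeta(\delta(v)^2)\le C\lambda^2h^{2\beta}\frac{\Delta^{-2H}+h^{-2}}\Delta\E_\zeta(\Xi^4\tau_k^w)\le C\lambda^2h^{2\beta}\nu_n^{-2}\E_\zeta(\Xi^4\tau_k^w).
\]
Integration with respect to $(X^\perp,W)$ proves (\ref{TV}).

\medskip\noindent\emph{Step 3: conclusion.} We use a variant of Assouad's argument \cite[Chapter 2]{Ts}. Let $d_k$ be the average of the left side of (\ref{TV}) over the $w$ with $w_k=0$. By Jensen's inequality and $\sum_k\tau_k^w\le CT$,
\[
\frac1q\sum_kd_k\le o(1)+C\lambda h^\beta\nu_n^{-1}q^{-1/2}\le o(1)+C\lambda.
\]
Given an estimator $\widetilde b_n$ with values in $L^2(I)$, let $\widehat w_k$ be the indicator of the event $\langle\widetilde b_n-b_*,g_k\rangle>\|g_k\|_2^2/2$. Let $\varrho$ be the Hamming distance between $\widehat w$ and $w$, and let $\varrho_k$ be the same distance with the $k$-th coordinate omitted. The $g_k$ are orthogonal to each other and to the constants, so
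\begin{equation}\label{hamming}
|\widetilde b_n-b_w|_I^2\ge\lambda^2h^{2\beta+1}\varrho/4.
\end{equation}
Let $\overline\Q$ be the joint law when $w$ is uniform on $\{0,1\}^q$ and the data have law $\Q_w$. As $\varrho_k$ is a function of the data and of the other coordinates of $w$,
\[
\overline\Q(\widehat w_k=w_k,\ \varrho_k\le\lambda q)\le\overline\Q(\widehat w_k\ne w_k,\ \varrho_k\le\lambda q)+d_k.
\]
Sum over $k$. If $\varrho\le\lambda q$, at least $(1-\lambda)q$ of the events on the left occur. At most $\lambda q+1$ of the events on the right can occur together. Hence
\[
(1-\lambda)q\,\overline\Q(\varrho\le\lambda q)\le\lambda q+1+\sum_kd_k,
\]
and some $w$ satisfies $\Q_w(\varrho\le\lambda q)\le C\lambda+o(1)$. By (\ref{hamming}), there is $c_0>0$ such that, for this $w$,
\[
\Q_w\big(|\widetilde b_n-b_w|_I\le c_0\lambda^{3/2}r_n\big)\le C\lambda+o(1),
\]
uniformly over the estimators. By Lemma \ref{contiguity}, the $\mathbb P_{b_w}$-probability of the same event tends to $0$ as $n\to\infty$ and then $\lambda\to0$. This proves the theorem.\qed

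\end{document}
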